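# FORMAD: Malicious Node Detection in Federated Learning at the Sharp Threshold via Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning can be defended against Byzantine attacks by finding the manipulated nodes and discarding their messages. The method MANDERA of Zhu, Zhao, Luo and Deng does this from the column-wise ranks of the messages. Its guarantee is asymptotic, concerns a fixed number of nodes, and needs a successful initialization and an attack that changes the mean or variance of the ranks. This paper determines how much separation exact detection requires. For a constant fraction of malicious nodes and arbitrary unknown distributions with independent coordinates, we find the minimax threshold in Cramér–von Mises distance, with its exact constant, whenever the dimension grows faster than the logarithm of the number of nodes. A polynomial-time ranking method called FORMAD succeeds above the threshold, even if the attacker sees the sorted benign values of every coordinate. Below the threshold every detector fails in the worst case, even if it sees the raw messages. We also give an exponential finite-sample guarantee that allows block dependence, and a necessary and sufficient condition for detection among a fixed number of nodes.

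## 1 Introduction

In federated learning (FL), a central node trains a model with $p$ parameters from gradients reported by $n$ local nodes. Some local nodes may be controlled by an attacker. One line of defense uses a robust aggregation rule, such as Krum (Blanchard et al., 2017) or the coordinate-wise median (Yin et al., 2018). Another tries to identify the malicious nodes, after which the benign messages can simply be averaged.

Zhu et al. (2021) propose MANDERA for the second task. It ranks the nodes in each coordinate and applies $K$-means to the mean and standard deviation of each node's ranks. Their main result, Theorem 3.6, gives exact detection with probability tending to one when $n$ is fixed and both $p$ and the batch size diverge. The analysis treats benign entries as independent Gaussian variables and assumes a suitable initialization. It also needs the rank features of the two groups to have different limits. It gives no rate and no lower bound.

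Later work has studied other criteria. Qian et al. (2024) control the false discovery rate of Byzantine identification by sample splitting, and Zhang et al. (2026) obtain false discovery control and sure detection in decentralized networks. These methods are designed to tolerate some falsely accused nodes. Stoepker, Castro and Arias-Castro (2023) use column-wise ranks to test whether anomalous subjects with unusually large values are present.

The closest sharp results come from clustering. Following Lu and Zhou (2016) and Giraud and Verzelen (2019), Ndaoud (2022) finds the exact recovery threshold for two isotropic Gaussian clusters in every dimension. Chen and Yang (2021) extend it to several clusters. Dreveton et al. (2024) prove a general lower bound in terms of Chernoff information, which is attained in certain parametric families and does not account for the cost of unknown distributions. Sarkar and Ghosh (2020) prove nonparametric consistency as $p\to\infty$. We know of no sharp threshold when every coordinate has its own unknown pair of distributions.

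In this paper we obtain such a threshold. Let $G_j$ and $F_j$ be the benign and malicious distribution functions in coordinate $j$, and let $n_b$ and $n_m$ be the group sizes. The phase transition for $\Delta=\sum_j\int(F_j-G_j)^2\,dG_j$ occurs at

$$
\Delta^*=\min_{0<t\le1}\Psi_\tau(t),\qquad \Psi_\tau(t)=\frac{8\log n+\tau V(t)}{\pi^2t},\tag{1}
$$

where

$$
\tau=\frac{pn}{n_mn_b},\qquad V(t)=\sum_{\nu\ge1}\Big(1-\sqrt{1-t/\nu^2}\Big)^2 .
$$

The method that attains it needs no moment condition, no condition on the batch size, no supplied initialization and no knowledge of $n_m$.

Several ingredients are borrowed. Spectral initialization followed by Lloyd iterations on a matrix with zero diagonal is the scheme of Ndaoud (2022). The centering is that of Székely and Rizzo (2014). Expressing the Cramér–von Mises distance through rank probabilities goes back to Lehmann (1951), and its cosine expansion to Durbin and Knott (1972). Pairing a shrinkage filter with a least favorable Gaussian prior follows Pinsker (1980). The main new step is a filter whose error exponent depends only on the realized rank distance between the groups, with a correction for coordinates in which the groups differ greatly. This lets one constant serve all distributions and adaptive attacks.

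## 2 Mathematical formulation of detection under exchangeable attacks

Let $M\in\mathbb R^{n\times p}$ be the message matrix. Its rows are divided into benign nodes $\mathcal I_b$ and malicious nodes $\mathcal I_m$. Let $R$ be the matrix of increasing column-wise ranks, with ties broken independently at random. The *pattern* of column $j$ is the set $\{R_{ij}:i\in\mathcal I_m\}$.

Except in Section 3.5, we assume

$$\max(2,\alpha n)\le n_m<n/2$$

for a fixed $\alpha>0$, which the detector need not know. Put $\kappa=n_mn_b/n$, so that $\tau=p/\kappa$. The positive constants $c,C$ depend only on $\alpha$ unless stated otherwise.

**Definition 2.1 (Oblivious attack).** All entries of $M$ are independent. In column $j$, benign entries have a continuous distribution function $G_j$ and malicious entries have an arbitrary distribution function $F_j$. The separation is $\Delta=\sum_j\int(F_j-G_j)^2dG_j$.

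**Definition 2.2 ($J$-exchangeable attack).** The columns are divided into fixed blocks of at most $J$ columns. The law of $R$ is unchanged when rows are permuted within $\mathcal I_m$ and within $\mathcal I_b$, with a separate permutation in each block.

Write $\mathcal O$ for the orbit of $R$ under these permutations, and $\mathbb P_{\mathcal O}$ for probability given $\mathcal O$. Given $\mathcal O$, the patterns are fixed, the blocks are independent, and each column is uniform among the rankings with its pattern.

Oblivious attacks are 1-exchangeable. More generally, let the benign rows be IID with independent blocks. Let the attacker see, in each block, the unordered collection of benign subvectors. The attacker then chooses any distribution with independent blocks and draws the malicious rows IID from it. This attack is $J$-exchangeable, because the permutations preserve the law of the benign data and what the attacker sees. The class includes the sign flipping, zero gradient and mean shift attacks in Zhu et al. (2021), and their Gaussian attack with block-diagonal covariance.

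Some restriction on the attack is necessary. If a malicious node copies the whole row of one benign node, no detector can tell which is the original.

A detector returns a set $\hat{\mathcal I}_m$. Let $\hat m_b$ be the mean of the remaining rows and $m_b$ the mean of the benign rows. Exact detection gives $\hat m_b=m_b$, so

$$
\mathbb E\|\hat m_b-m_b\|_2\le\Big\{\mathbb E\max_{i,l}\|M_{i,:}-M_{l,:}\|_2^2\cdot\mathbb P(\hat{\mathcal I}_m\ne\mathcal I_m)\Big\}^{1/2}.\tag{2}
$$

Under the bounded diameter used in the proof of Zhu et al., the aggregation part of their theorem thus follows from the detection part. We concentrate on detection.

## 3 Malicious node detection via footrule distances between rank vectors

### 3.1 From the rank matrix $R$ to the footrule contrast $D$

Spearman's footrule distance between nodes $i$ and $l$ is $\sum_j|R_{ij}-R_{lj}|$. Let $d_{mm},d_{bb},d_{mb}$ be its averages over pairs of distinct malicious nodes, pairs of distinct benign nodes, and mixed pairs. Define

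$$D=\frac{2d_{mb}-d_{mm}-d_{bb}}{2(n-1)}.$$

This is a function of the patterns. It extends $\Delta$ to adaptive attacks, as the next lemma shows.

Among triples of one malicious and two benign nodes, let $a_j$ be the fraction in which the malicious node has the middle rank in column $j$. Define $b_j$ with the groups exchanged. All proofs are in the supplement.

**Lemma 3.1.** We have $D=\frac12\sum_j(\frac23-a_j-b_j)$. Under an oblivious attack, $\mathbb ED=\Delta$ and $\operatorname{Var}D\le Cp/n$.

### 3.2 The contrast under specific Byzantine attacks

**Theorem 3.2 (Contrast under specific attacks).**

(a) Suppose $n_b\ge5$ and all malicious nodes send the same vector, which ties with no benign entry. Then $D\ge p/30$.

(b) If the benign entries are independent with continuous laws $G_j$, there is a 1-exchangeable attack of type (a) under which the rank mean and rank variance have the same limits for all nodes as $p\to\infty$.

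(c) Suppose benign entries in column $j$ are IID Gaussian with variance $\sigma_j^2>0$, and malicious rows are conditionally IID $\mathcal N(m_b,\Sigma)$ for a fixed $\Sigma$. With $r_j=\Sigma_{jj}/\sigma_j^2$,

$$
\mathbb ED=\sum_j\Big\{\frac13-\frac1{2\pi}\Big(\arccos\frac{r_j-1/n_b}{r_j+1-1/n_b}+\arccos\frac{1-1/n_b}{r_j+1-1/n_b}\Big)\Big\}.
$$

Part (a) covers sign flipping, zero gradient and mean shift attacks of any strength. Part (b) shows that $D$ can be of order $p$ while the limits of MANDERA's features coincide. In (c), as $n_b\to\infty$, the $j$th term has a positive limit unless $r_j=1$, by strict concavity of $\arccos$ on $[0,1]$.

### 3.3 Malicious node detection via iterated rank scores

For functions on $[n]=\{1,\dots,n\}$, put $\langle f,g\rangle=n^{-1}\sum_af(a)g(a)$. For $1\le\nu<n$, define

$$
\varphi_\nu(a)=\sqrt2\cos\frac{\pi\nu(a-1/2)}n,\qquad \lambda_\nu=\frac1{4n^2\sin^2(\pi\nu/2n)}.
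$$

The $\varphi_\nu$ form an orthonormal basis of the functions with mean zero. Weights $w_\nu$ define the kernel $W(a,b)=\sum_\nu w_\nu\varphi_\nu(a)\varphi_\nu(b)$, with $\operatorname{tr}W=\sum_\nu w_\nu$. Kernels act by $(Wf)(a)=\langle W(a,\cdot),f\rangle$. Write $\Lambda$ for the kernel with weights $\lambda_\nu$.

Let $d_W(a)=W(a,a)-\operatorname{tr}W$. The centered kernel has $K_W(a,a)=0$ and

$$
K_W(a,b)=W(a,b)+\frac{d_W(a)+d_W(b)}{n-2}+\frac{\operatorname{tr}W}{n-1}\qquad(a\ne b).
$$

Its rows sum to zero. Define the $n\times n$ matrix $A^W_{il}=\sum_jK_W(R_{ij},R_{lj})$.

For a candidate set $S$, put $z_S=\mathbf 1_S/|S|-\mathbf 1_{S^c}/|S^c|$, and define $u_j^S$ on $[n]$ by $u_j^S(R_{ij})=nz_S(i)$. The *linear score* $\ell_j^S$ is $K_Wu_j^S$ minus the midpoint of its two averages over the ranks of $S$ and of $S^c$ in column $j$.

The **plain version** uses $W=\Lambda$ and the score $\psi_j^S=\ell_j^S$.

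The **tuned version** uses an initial set $S_0$. Let $\hat\kappa$ be $|S_0||S_0^c|/n$ rounded up to a multiple of $n/\lceil\log n\rceil$. Let $t$ minimize $\Psi_{p/\hat\kappa}$; any deterministic rule that minimizes it within a factor $1+o(1)$ will do. Take

$$
w_\nu=1-\sqrt{1-t\lambda_\nu/\lambda_1},\qquad\text{so that}\qquad 2W-W^2=(t/\lambda_1)\Lambda.\tag{3}
$$

Put $\eta=1/\lceil\log\log n\rceil$. Divide $[n]$ into $B=\eta^{-6}$ consecutive bins whose sizes differ by at most one. If rank $a$ lies in bin $k$, let $f_k$ and $g_k$ be the fractions of $S$ and $S^c$ that fall in this bin in column $j$, and set

$$L_j^S(a)=\log\frac{f_k+B^{-2}}{g_k+B^{-2}}.$$

With $\omega_j^S=\langle u_j^S,\Lambda u_j^S\rangle^{1/2}$, the tuned score is

$$
\psi_j^S=(1-\chi_j^S)\ell_j^S+\chi_j^SL_j^S,\qquad
\chi_j^S=\min\{1,t^2/\eta\}\cdot\min\{1,(\omega_j^S/\eta-1)_+\}.
$$

We call the resulting procedure *FOotRule MAlicious node Detection*.

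**Algorithm 1 (FORMAD).** *Input:* the message matrix $M$.

1. Compute $R$ and an eigenvector of $A^\Lambda$ for its largest eigenvalue. Let $S_0$ be the set of its positive coordinates.
2. Starting from $S=S_0$, repeat $\lceil\log_2n\rceil$ times: compute $T_i(S)=\sum_j\psi_j^S(R_{ij})$ and replace $S$ by $\{i:T_i(S)>0\}$.
3. Return the smaller of $S$ and $S^c$ as $\hat{\mathcal I}_m$. If either set is ever empty, return the empty set.

Apart from the scalar minimization, this takes $O(n^2p\log n+n^3)$ operations.

**Theorem 3.3 (Finite-sample robustness guarantee).** Under any $J$-exchangeable attack, on the event $D>0$, plain FORMAD satisfies

$$
\mathbb P_{\mathcal O}(\hat{\mathcal I}_m\ne\mathcal I_m)\le Cn\exp\Big\{-\frac cJ\cdot\frac{D^2}{D+p/n}\Big\}.
$$

For $J$-exchangeable attacks of the type in Theorem 3.2(a), the error probability is therefore at most $Cne^{-cp/J}$, at every batch size. The algorithm does not need to know the blocks.

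### 3.4 The sharp threshold for exact detection

The following is our main result. The quantities $p$ and $n_m$ may vary arbitrarily with $n$, subject to the standing assumption.

**Theorem 3.4 (Sharp robustness guarantee).** Fix $\varepsilon\in(0,1)$ and let $\Delta^*$ be as in (1).

(a) For all $n\ge n_0(\alpha,\varepsilon)$, all $p$ and every 1-exchangeable attack, tuned FORMAD satisfies

$$\mathbb P_{\mathcal O}(\hat{\mathcal I}_m\ne\mathcal I_m)\le n^{-\varepsilon/6}\quad\text{on the event }D\ge(1+\varepsilon)\Delta^*.$$

In particular, its error probability tends to zero uniformly over oblivious attacks with $\Delta\ge(1+\varepsilon)\Delta^*$.

(b) Suppose $n\to\infty$ and $p/\log n\to\infty$. Every sequence of detectors, even one given $M$ and $n_m$, satisfies

$$\inf\mathbb P(\hat{\mathcal I}_m=\mathcal I_m)\to0.$$

The infimum is over sets $\mathcal I_m$ of size $n_m$ and oblivious attacks with $\Delta\ge(1-\varepsilon)\Delta^*$.

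Since $t^2/4\le V(t)\le\pi^4t^2/90$, we have $\Delta^*\asymp\log n+\sqrt{\tau\log n}$. Since also $V(t)\sim\pi^4t^2/360$ as $t\to0$,

$$
\Delta^*\sim\frac8{\pi^2}\log n\quad(p\ll n\log n),\qquad
\Delta^*\sim\sqrt{\frac{4pn\log n}{45\,n_mn_b}}\quad(p\gg n\log n).
$$

Thus replacing the messages by ranks costs nothing in the minimax constant. For detectors based on ranks, (b) holds even when benign entries are exactly Gaussian, because increasing transformations of the columns preserve $R$ and $\Delta$.

For comparison, keep only the term $\nu=1$ in $V$ and take equal groups. Then $\pi^2\Delta^*$ becomes $4\{1+\sqrt{1+2p/(n\log n)}\}\log n$, the critical squared distance between the Gaussian centers in Ndaoud (2022). The other terms are the cost of not knowing the shape of $F_j-G_j$.

### 3.5 A fixed number of nodes

For fixed $n$ we can describe all that ranks reveal, including attacks with $D\le0$ or $n_m=1$. Let $\hat\mu$ be the empirical distribution of the $p$ patterns, and $\mu_0$ the uniform distribution on subsets of $[n]$ of size $n_m$.

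**Theorem 3.5 (Detectability for fixed $n$).** Fix $n$ and $1\le n_m<n/2$, and consider 1-exchangeable attacks.

(a) There is a detector that uses only $R$ and satisfies

$$\mathbb P_{\mathcal O}(\hat{\mathcal I}_m\ne\mathcal I_m)\le C_n\exp(-c_np\|\hat\mu-\mu_0\|_2^2).$$

(b) Suppose the patterns are IID with a law $\mu$ that may depend on $p$. A detector based on $R$ can be consistent for every $\mathcal I_m$ if and only if $p\|\mu-\mu_0\|_2^2\to\infty$.

The first two rank moments of each group are linear functions of $\hat\mu$, and the groups agree at $\mu_0$. Hence $\|\hat\mu-\mu_0\|_2$ stays away from zero whenever MANDERA's features have distinct limits. Part (a) therefore covers the whole independent-column setting analyzed by Zhu et al., with an exponential rate. This detector enumerates subsets and is not polynomial in $n$.

## 4 Conclusions and Discussions

Exact detection of malicious nodes has a sharp nonparametric threshold, given by (1). It is attained in polynomial time from ranks alone. Letting the attacker see the sorted benign columns does not raise the threshold, when separation is measured by $D$.

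The sharp constant is proved for $J=1$ and a malicious fraction bounded away from zero. Our results need exchangeability within each group, so they do not imply the false discovery guarantees available for heterogeneous attackers. The choice of $\eta$ is made for the asymptotic proof, and we report no experiments. The sharp threshold for a vanishing malicious fraction, or for dependent coordinates, is not settled here.

## Supplement A: Technical Proofs

### A.1 Proofs of Lemma 3.1 and Theorem 3.2

*Lemma 3.1.* The distance between two ranks is one plus the number of nodes between them. Column $j$ therefore contributes the following to $d_{bb}$, $d_{mm}$ and $d_{mb}$, respectively:

$$
1+\tfrac{n_b-2}3+n_ma_j,\qquad 1+\tfrac{n_m-2}3+n_bb_j,\qquad 1+\tfrac{(n_b-1)(1-a_j)+(n_m-1)(1-b_j)}2 .
$$

This gives the formula for $D$.

Under an oblivious attack, let $\tilde F$ be the distribution function of $G_j(X)$ for $X\sim F_j$. Then

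$$
\mathbb Ea_j=2\int x(1-x)\,d\tilde F=2\int_0^1(2x-1)\tilde F\,dx,\qquad \mathbb Eb_j=2\int_0^1\tilde F(1-\tilde F)\,dx.
$$

Their sum is $\frac23-2\int_0^1(\tilde F-x)^2dx$, so $\mathbb ED=\Delta$. Changing one entry and its tie-breaker changes $D$ by at most $2/n_m$. The Efron–Stein inequality gives the variance bound. ∎

*Theorem 3.2.* (a) The malicious ranks are consecutive. Hence $b_j=0$ and $a_j\le2\lfloor n_b^2/4\rfloor/\{n_b(n_b-1)\}\le3/5$.

(b) The attacker can put its run of ranks at any position. Consider the mean squared distance of this run from $(n+1)/2$. At a most central position it is at most $(n_m^2-1)/12+1/4<(n^2-1)/12$. At an end it is $(n_m^2-1)/12+n_b^2/4>(n^2-1)/12$.

Mix these positions over the columns in the proportion that gives $(n^2-1)/12$, using each as often as its mirror image. The malicious ranks then have the first two moments of the uniform law on $[n]$ in the limit, and so do the remaining ranks. The strong law of large numbers gives the claim for each node.

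(c) Two centered jointly Gaussian variables with correlation $\rho$ have opposite signs with probability $\pi^{-1}\arccos\rho$. For benign $X,X'$ and malicious $Y,Y'$, apply this to $(X-Y,X'-Y)$ and $(Y-X,Y'-X)$. Their correlations are the two displayed fractions. ∎

### A.2 Properties of the kernels

In A.2–A.5 we condition on $\mathcal O$ and assume $D>0$. We consider fixed weights with $0\le w_\nu\le\pi^2t\lambda_\nu$, where $0<t\le1$. This covers the plain version with $t=1$. It covers (3) because $\lambda_1\ge\pi^{-2}$. As $\lambda_\nu\le1/(4\nu^2)$, the quantities $\operatorname{tr}W$, $|d_W|$ and $|K_W|$ are at most $Ct$.

We omit $S$ from the notation when $S=\mathcal I_m$. In $\pm$, the upper sign refers to malicious nodes. Set

$$
\Gamma_W=\sum_j\langle u_j,K_Wu_j\rangle=z^\top A^Wz,\quad Q=\sum_j\omega_j^2,\quad \Xi=\frac{D^2}{D+p/n},\quad H=tD.
$$

The $\varphi_\nu$ diagonalize the Laplacian of the path, which gives

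$$\mathcal E(f):=n\sum_{a<n}\{f(a+1)-f(a)\}^2=\sum_\nu\langle f,\varphi_\nu\rangle^2/\lambda_\nu.$$

For $u$ with mean zero, let $U(r)=n^{-1}\sum_{a\le r}u(a)$. Compute $\sup_f\langle u,f\rangle^2/\mathcal E(f)$ once in the basis and once by summation by parts. This yields

$$
\langle u,\Lambda u\rangle=\frac1n\sum_rU(r)^2,\qquad \langle u,f\rangle^2\le\langle u,\Lambda u\rangle\,\mathcal E(f).\tag{4}
$$

For $u=u_j^S$, the function $U$ is a difference of two distribution functions, and its increments have size at least $1/n$. Hence $1/(2n)\le\omega_j^S\le1$.

Put $v_j=Wu_j$. It has mean zero, so Cauchy–Schwarz and the bound on $w_\nu$ give

$$\|v_j\|_\infty\le\mathcal E(v_j)^{1/2}\le\pi^2t\omega_j.\tag{5}$$

For any weights and any $u$ with mean zero, the definition of $K_W$ gives

$$
K_Wu=Wu-\Big(\frac{\operatorname{tr}W}{n-1}+\frac{d_W}{n-2}\Big)u+\frac{\langle d_W,u\rangle}{n-2}.\tag{6}
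$$

Since $u_j^2=n/\kappa+(n/n_m-n/n_b)u_j$, it follows that

$$
\langle u_j,K_Wu_j\rangle=\langle u_j,Wu_j\rangle-\frac{n\operatorname{tr}W}{(n-1)\kappa}+O\big(|\langle d_W,u_j\rangle|/n\big).\tag{7}
$$

On the ranks of either group, $u_j$ is constant and bounded by $C$. So (5) and (6) give

$$
\ell_j(R_{ij})=\pm\tfrac12\langle u_j,K_Wu_j\rangle+\xi_{ij},\qquad \xi_{ij}=v_j(R_{ij})-\mathbb Ev_j(R_{ij})+O(t/n),\tag{8}
$$

where $\mathbb E\xi_{ij}=0$ and $|\xi_{ij}|\le Ct\omega_j$.

**Lemma A.1.** The matrix $\bar A=\mathbb EA^W$ has entries bounded by $4|\Gamma_W|$ and satisfies $\bar Az=\kappa\Gamma_Wz$. If $\Gamma_W>0$, its other eigenvalues are nonpositive. Moreover,

$$
\Gamma_\Lambda=\frac{n(n_m-1)(n_b-1)}{(n-2)n_mn_b}D\in[D/4,D],\qquad Q\le D+Cp/n.
$$

*Proof.* The matrix $\bar A$ is invariant under permutations within the groups, and it has zero diagonal and zero row sums. It is therefore a multiple of the matrix $N$ with zero diagonal and off-diagonal entries

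$$
(N_{mm},N_{bb},N_{mb})=\frac{\big(n_b(n_b-1),\ n_m(n_m-1),\ -(n_m-1)(n_b-1)\big)}{(n-1)(n-2)}.
$$

Here $N_{mm}+N_{bb}-2N_{mb}=1$. Also $Nz=\rho z$ with $\rho=-nN_{mb}\ge\kappa/4$, and the other eigenvalues are $0,-N_{mm},-N_{bb}$. Since $\|z\|_2^2=1/\kappa$, we get $\bar A=(\kappa\Gamma_W/\rho)N$. This proves the first two claims.

Apply (4) to $n$ times the difference of two point indicators. This shows $\Lambda(a,a)+\Lambda(b,b)-2\Lambda(a,b)=|a-b|/n$. So off the diagonal, $A^\Lambda_{il}$ is $-1/(2n)$ times the footrule distance, plus a term of the form $x_i+x_l$. Such a term cancels in $\bar A_{mm}+\bar A_{bb}-2\bar A_{mb}$, which thus equals $(n-1)D/n$. This gives $\Gamma_\Lambda$. The bound on $Q$ follows from (7) with $W=\Lambda$. ∎

### A.3 Initialization and iteration

Write $Z^W=A^W-\mathbb EA^W$, and let $\delta(S)$ be the fraction of nodes on which $S$ and $\mathcal I_m$ differ.

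**Lemma A.2.** If $4n\le y\le n\Xi/J$, then with probability at least $1-4e^{-y/4}$,

$$\|Z^W\|_{\rm op}\le CnH\sqrt{Jy/(n\Xi)}.$$

*Proof.* First let $x'$ sum to zero within each group. Then $\sum_ix'_if(R_{ij})$ has mean zero, and we claim that its sub-Gaussian norm is at most $C\|x'\|_2\|f\|_\infty$. Reveal the ranks in decreasing order of $|x'_i|$. Two possible ranks of node $i$ can be coupled by a transposition with a later node of its group. This changes the sum by at most $4|x'_i|\|f\|_\infty$, so Azuma's inequality proves the claim.

Now let $x\perp\mathbf 1$ be a unit vector. Write $x=x'+s\sqrt\kappa z$, with $x'$ as above and $|s|\le1$. By (6), column $j$ contributes to $x^\top A^Wx$ the amount

$$
s^2\kappa\langle u_j,Wu_j\rangle+2s\sqrt\kappa\sum_ix'_iv_j(R_{ij})+\sum_\nu w_\nu\Big(\sum_ix'_i\varphi_\nu(R_{ij})\Big)^2+O(t).
$$

The first term is fixed. The second has sub-Gaussian norm at most $C\sqrt n\,t\omega_j$. The rest has sub-exponential norm at most $Ct$.

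Use the triangle inequality within blocks, and the Hoeffding and Bernstein inequalities across blocks. With probability at least $1-4e^{-y}$,

$$|x^\top Z^Wx|\le Ct\{\sqrt{(p+nQ)Jy}+Jy\}.$$

Since $Z^W\mathbf 1=0$, its norm is at most twice the maximum of this form over a $1/4$-net of size at most $9^n$. Take a union bound, and use $p+nQ\le C(p+nD)$ and $\Xi\le D$. ∎

**Lemma A.3.** If $\|Z^\Lambda\|_{\rm op}\le\zeta nD$, then $\min\{\delta(S_0),\delta(S_0^c)\}\le C\zeta^2$.

*Proof.* By Lemma A.1, the top unit eigenvector of $\mathbb EA^\Lambda$ is $\sqrt\kappa z$, and the eigengap is at least $\kappa D/4$. By the Davis–Kahan theorem, the top unit eigenvector of $A^\Lambda$ is within $C\zeta$ of it, up to sign. Each coordinate of $\sqrt\kappa z$ has size at least $c/\sqrt n$, so at most $C\zeta^2n$ signs differ. ∎

The arguments in A.2–A.5 are symmetric in the two groups, and $n_m<n_b$ is used only in Step 3 of the algorithm. We may therefore assume that $S_0$ is the set close to $\mathcal I_m$. Let $T_i^{\rm nl}(S)=\sum_j(\psi_j^S-\ell_j^S)(R_{ij})$ be the nonlinear part of the score.

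**Lemma A.4.** Given $\beta,C_0>0$, there is $\zeta_0=\zeta_0(\alpha,\beta,C_0)>0$ such that the iteration ends at $\mathcal I_m$ whenever:

1. $|\Gamma_W|\le C_0H$, $\|Z^W\|_{\rm op}\le\zeta_0nH$ and $\delta(S_0)\le\zeta_0$;
2. $\pm T_i(\mathcal I_m)\ge\beta H$ for all $i$;
3. $\|T^{\rm nl}(S)-T^{\rm nl}(\mathcal I_m)\|_\infty\le\beta H/4$ for all $S$ with $\delta(S)\le\delta(S_0)$.

*Proof.* Put $\bar z_S=\frac12(\mathbf 1_S/|S|+\mathbf 1_{S^c}/|S^c|)$. The linear part of $T(S)$ is $A^Wz_S-(\bar z_S^\top A^Wz_S)\mathbf 1$. Let $\delta=\delta(S)\le\delta(S_0)$, and take $\zeta_0\le\alpha/2$. Both $z_S-z$ and $\bar z_S-\bar z$ have $\ell_1$ norm at most $C\delta$ and $\ell_2$ norm at most $C\sqrt{\delta/n}$.

With constants now depending on $C_0$, the entries of $\bar A$ are $O(H)$ and $\|A^W\|_{\rm op}=O(nH)$. Hence

$$T(S)-T(\mathcal I_m)=Z^W(z_S-z)+r,\qquad\|r\|_\infty\le C\sqrt\delta H+\beta H/4\le\beta H/2$$

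for small $\zeta_0$. Node $i$ can be misclassified only if $|(Z^W(z_S-z))_i|\ge\beta H/2$. There are at most $C\zeta_0^2\delta n/\beta^2\le\delta n/2$ such nodes. The number of errors halves at each step, and is zero after $\lceil\log_2n\rceil$ steps. ∎

### A.4 Proof of Theorem 3.3

Here $t=1$, $H=D$ and $T^{\rm nl}=0$. By (8), $T_i(\mathcal I_m)=\pm\Gamma_\Lambda/2+\sum_j\xi_{ij}$. Hoeffding's inequality across blocks gives

$$\mathbb P\Big(\Big|\sum_j\xi_{ij}\Big|>D/16\Big)\le2e^{-cD^2/(JQ)}\le2e^{-c\Xi/J}.$$

Outside these $n$ events, condition 2 of Lemma A.4 holds with $\beta=1/16$.

Apply Lemma A.2 with $y=c'n\Xi/J$ for a sufficiently small constant $c'$. Together with Lemma A.3, this gives condition 1 with probability at least $1-4e^{-y/4}$, provided $y\ge4n$. If $y<4n$, then $\Xi/J$ is bounded and the theorem holds by enlarging $C$. ∎

### A.5 Proof of Theorem 3.4(a)

Assume $D\ge(1+\varepsilon)\Delta^*$. All $o(\cdot)$ terms below are uniform in $p$, $n_m$, $t$ and the patterns.

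**Step 1: the choice of $t$.** We have $\Xi\ge c\log n$. Lemmas A.2 and A.3 with $y=4n$ give $\delta(S_0)\le C/\log n$ with probability at least $1-4e^{-n}$. On this event $|\hat\kappa/\kappa-1|\le C/\log n$.

So $t$ belongs to a deterministic set of at most $\lceil\log n\rceil$ values, each satisfying $\Psi_\tau(t)\le(1+o(1))\Delta^*$. Fix one such value. For large $n$,

$$\pi^2H\ge(1+\varepsilon/2)\{8\log n+\tau V(t)\}.\tag{9}$$

Using $V(t)\ge t^2/4$ and Lemma A.1, we obtain

$$
H\ge0.8\log n,\qquad t^2p/n+t^2Q\le CH,\qquad \frac{t^2}n\sum_j\omega_j\le\frac{t^2\sqrt{pQ}}n\le\frac{CH}{\sqrt n}.\tag{10}
$$

**Step 2: the exponent.** Define $e_j$ by $8e_j=2\langle u_j,K_Wu_j\rangle-\langle v_j,v_j\rangle$. By (3) and (7),

$$8e_j\le\pi^2t\omega_j^2+C/n.\tag{11}$$

The map $W\mapsto\Gamma_W$ is linear, so (3) gives $2\Gamma_W=(t/\lambda_1)\Gamma_\Lambda+\Gamma_{W^2}$. Next,

$$\mathcal E(d_{W^2})^{1/2}\le\sum_\nu w_\nu^2\,\mathcal E(\varphi_\nu^2)^{1/2}\le\sum_\nu2\pi\nu w_\nu^2\le Ct^2.$$

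Thus $|\langle d_{W^2},u_j\rangle|\le Ct^2\omega_j$ by (4). Applying (7) to $W^2$ and using (10),

$$\Gamma_{W^2}=\sum_j\langle v_j,v_j\rangle-\frac{n}{n-1}\,\tau\operatorname{tr}W^2+o(H).$$

For each $\nu$ we have $\lambda_\nu/\lambda_1\to\nu^{-2}$, and $w_\nu/t\le\pi^2/(4\nu^2)$. The function $(t,x)\mapsto x/(1+\sqrt{1-tx})$ is uniformly continuous on $[0,1]^2$. Dominated convergence therefore gives $\operatorname{tr}W^2=(1+o(1))V(t)$ uniformly in $t$.

It follows from (5), (9) and (10) that $|\Gamma_W|\le CH$ and, for large $n$,

$$\sum_je_j=\frac{\pi^2H-\tau V(t)}8+o(H)\ge\log n+0.4\,\varepsilon H.\tag{12}$$

**Step 3: the linear score.** Relative to the uniform law on $[n]$, the rank $R_{ij}$ has density $1+(n_b/n)u_j$ for a malicious node and $1-(n_m/n)u_j$ for a benign node. By (4) and (5),

$$|\langle u_j,v_j^2\rangle|\le2\omega_j\|v_j\|_\infty\mathcal E(v_j)^{1/2}\le Ct^2\omega_j^3.$$

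So (8) gives $\mathbb E\xi_{ij}^2\le\langle v_j,v_j\rangle+Ct^2(\omega_j^3+\omega_j/n)$. Since $|\xi_{ij}|\le Ct\omega_j\le C$, a Taylor expansion yields

$$\log\mathbb Ee^{\mp\ell_j(R_{ij})/2}\le-e_j+Ct^2\omega_j^3+Ct^2\omega_j/n.\tag{13}$$

**Step 4: the histogram score.** For either group,

$$\mathbb Ee^{\mp L_j(R_{ij})/2}\le\sum_k\sqrt{f_kg_k}+B^{-1/2}.$$

Identify rank $a$ with the interval $((a-1)/n,a/n]$. Let $F$ and $G$ be the distribution functions that spread the masses $f_k$ and $g_k$ uniformly over bin $k$. These masses are at most $C/B$, so (4) gives $\int(F-G)^2dx\ge\omega_j^2-C/B$.

We have $(n_mF+n_bG)/n=x$ and $\int(F-G)^2d(F-G)=0$. The integral is therefore unchanged if $dx$ is replaced by $ds$, where $s=(F+G)/2$. Regard $Y=F-G$ as a function of $s\in[0,1]$. It vanishes at both ends, so Wirtinger's inequality gives

$$
\sum_k\sqrt{f_kg_k}=\int_0^1\sqrt{1-Y'^2/4}\,ds\le1-\frac18\int_0^1Y'^2ds\le1-\frac{\pi^2}8\int_0^1Y^2ds.
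$$

Recall that $B^{-1/2}=\eta^3$. Using (11), we conclude that for $\omega_j\ge\eta$,

$$\log\mathbb Ee^{\mp L_j(R_{ij})/2}\le-\frac{\pi^2}8\omega_j^2+C\eta^3\le-e_j+\{C\eta-(1-t)\}\omega_j^2.\tag{14}$$

**Step 5: mixing the scores.** The weight $\chi_j$ vanishes unless $\omega_j>\eta$. By Hölder's inequality, (13) and (14),

$$\log\mathbb Ee^{\mp\psi_j(R_{ij})/2}\le-e_j+Ct^2\omega_j/n+r_j,$$

where

$$r_j=C(1-\chi_j)t^2\omega_j^3+\chi_j\{C\eta-(1-t)\}\omega_j^2.$$

We claim that $r_j\le C'\eta t^2\omega_j^2$ for large $n$. The second term is nonpositive if $t<1/2$, and at most $4C\eta t^2\omega_j^2$ otherwise. The first term obeys the bound if $\omega_j\le2\eta$ or $\chi_j=1$. In the remaining case $\chi_j=t^2/\eta<1$. Then $t<1/2$ and

$$r_j\le\{C-1/(4\eta)\}t^2\omega_j^2\le0.$$

This proves the claim, and (10) gives $\sum_jr_j\le o(H)$.

The columns are independent, so Markov's inequality and (12) give

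$$
\mathbb P\{\pm T_i(\mathcal I_m)<\varepsilon H/4\}\le\exp\{\varepsilon H/8-\log n-0.4\,\varepsilon H+o(H)\}\le n^{-1-\varepsilon/5}.
$$

Thus condition 2 of Lemma A.4 holds with $\beta=\varepsilon/4$, with probability at least $1-n^{-\varepsilon/5}$.

**Step 6: stability.** Let $\delta=\delta(S)\le C/\log n$. The $\ell_1$ bounds in the proof of Lemma A.4, with (4), give

$$
|\omega_j^S-\omega_j|+\|\ell_j^S-\ell_j\|_\infty\le C\delta,\quad \|L_j^S-L_j\|_\infty\le C\delta B^2,\quad |\chi_j^S-\chi_j|\le Ct^2\delta/\eta^2.
$$

Also $\chi_j^S\le t^2/\eta$ and $\|L_j^S-\ell_j^S\|_\infty\le C/\eta$. For large $n$, a column contributes to $T^{\rm nl}(S)$ or $T^{\rm nl}(\mathcal I_m)$ only if $\omega_j\ge\eta/2$. There are at most $4Q/\eta^2$ such columns. Hence

$$\|T^{\rm nl}(S)-T^{\rm nl}(\mathcal I_m)\|_\infty\le C\delta\eta^{-15}t^2Q=o(H),$$

which is condition 3.

Lemma A.2 with $y=4n$ gives $\|Z^W\|_{\rm op}=o(nH)$ with probability at least $1-4e^{-n}$. With Steps 1 and 2, this is condition 1. A union bound over the values of $t$ bounds the error by

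$$4e^{-n}+\lceil\log n\rceil(n^{-\varepsilon/5}+4e^{-n})\le n^{-\varepsilon/6}.$$

Finally, consider an oblivious attack with $\Delta\ge(1+\varepsilon)\Delta^*$. Lemma 3.1 and Chebyshev's inequality give $\mathbb P\{D<(1+\varepsilon/2)\Delta^*\}\le C/(\varepsilon^2\log n)$. Apply the first assertion with $\varepsilon/2$. ∎

### A.6 Proof of Theorem 3.4(b)

We construct a prior under which the most likely set is wrong with probability tending to one. Notation introduced here is local, and constants may depend on $\varepsilon$. We use two classical results.

- *Van Trees (1968).* Let $\theta\sim\mathcal N(0,s^2)$ parametrize a regular model with Fisher information at most $I$. Every estimator has Bayes mean squared error at least $1/(I+s^{-2})$.
- *Kolmogorov's lower exponential bound* (Stout, 1974, Theorem 5.2.2). Let $X$ be a sum of independent centered variables, each bounded by $b$, with total variance $\sigma^2$. If $x/\sigma\to\infty$ and $xb/\sigma^2\to0$, then $\mathbb P(X\ge x)\ge\exp\{-(1+o(1))x^2/(2\sigma^2)\}$.

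**Step 1: the prior.** Put $w_\nu=1-\sqrt{1-t/\nu^2}$ and $\sigma_\nu^2=\tau w_\nu/(1-w_\nu)$. Choose $t\in(0,1)$ so that

$$\sum_\nu\frac{\sigma_\nu^4}{\sigma_\nu^2+\tau}=\tau\sum_\nu\frac{w_\nu^2}{1-w_\nu}=8\log n.\tag{15}$$

This is possible because the sum increases continuously from zero to infinity. Using $t/\nu^2=2w_\nu-w_\nu^2$, we find

$$\sum_\nu\frac{\sigma_\nu^2}{\pi^2\nu^2}=\frac\tau{\pi^2t}\sum_\nu\Big(\frac{w_\nu^2}{1-w_\nu}+w_\nu^2\Big)=\Psi_\tau(t)\ge\Delta^*.$$

Since $\sigma_\nu$ decreases in $\nu$, the terms with $\nu\le\nu_0=\lceil4/\varepsilon\rceil$ make up at least a fraction $1-\varepsilon/4$ of the left side. From now on $\nu\le\nu_0$. Set

$$s_\nu^2=(1-\varepsilon/4)\frac{\sigma_\nu^2}p,\qquad a_\nu=\frac{\kappa s_\nu^4}{1+\kappa s_\nu^2},\qquad h=p\sum_\nu a_\nu.$$

By convexity $w_\nu\le w_1/\nu^2$, so the first term of (15) is at least a constant fraction of the whole. Consequently

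$$c\log n\le h\le8(1-\varepsilon/4)\log n.\tag{16}$$

Equation (15) also gives $\sigma_1^2\le8\log n+\sqrt{8\tau\log n}$. Because $p/\log n\to\infty$, we have $b:=\sqrt{s_1}\to0$.

Draw $\mathcal I_m$ uniformly, and draw independent $\theta_{j\nu}\sim\mathcal N(0,s_\nu^2)$. Let $\vartheta_{j\nu}=b\sin(\theta_{j\nu}/b)$, $\Phi(x)=(\sqrt2\cos\pi\nu x)_{\nu\le\nu_0}$ and $q=n_b/n$. On $[0,1]$, take the malicious and benign densities

$$f_j=1+q\,\vartheta_j\cdot\Phi,\qquad g_j=1-(1-q)\,\vartheta_j\cdot\Phi.$$

Both are $1+O(b)$. Since $|\vartheta-\theta|\le|\theta|^3/(6b^2)$ and $s_\nu^4/a_\nu=1/\kappa+s_\nu^2\to0$,

$$\mathbb E(\vartheta_{j\nu}-\theta_{j\nu})^2\le Cs_\nu^4=o(a_\nu).\tag{17}$$

As in Step 4 of A.5, $dG_j$ may be replaced by $dx$ in the definition of $\Delta$. Thus $\Delta=\sum_{j,\nu}\vartheta_{j\nu}^2/(\pi\nu)^2$. By (17) and Chebyshev's inequality, this is at least $(1-o_{\mathbb P}(1))(1-\varepsilon/4)^2\Delta^*$. So $\Delta\ge(1-\varepsilon)\Delta^*$ with prior probability tending to one.

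**Step 2: what labeled rows reveal.** Fix $\mathcal I_m$. Suppose we observe all but $o(n)$ of the rows, with their labels. We claim that

$$\mathbb E\big[\mathbb E(\vartheta_{j\nu}\mid\text{these rows})^2\big]=(1+o(1))a_\nu.\tag{18}$$

Even with all other parameters known, the Fisher information for $\theta_{j\nu}$ is at most

$$I=(1+Cb)\{n_mq^2+n_b(1-q)^2\}=(1+Cb)\kappa.$$

By the van Trees inequality, the posterior mean of $\theta_{j\nu}$ has second moment at most $s_\nu^2-1/(I+s_\nu^{-2})=(1+o(1))a_\nu$. With (17), this proves the upper bound.

For the lower bound, let $X$ be the difference between the two observed group averages of $\Phi_\nu(M_{ij})$. Given $\theta$, it has mean $\vartheta_{j\nu}$ and variance at most $(1+o(1))/\kappa$. By Cauchy–Schwarz, the left side of (18) is at least $(\mathbb E\vartheta_{j\nu}X)^2/\mathbb EX^2\ge(1-o(1))a_\nu$.

**Step 3: two misleading rows.** Set aside $\lfloor n/\log n\rfloor$ test nodes in each group. Let $y_j$ be the posterior mean of $\vartheta_j$ given the other rows. The pairs $(y_j,\vartheta_j)$ are independent over $j$ and are $O(b)$. By (18), both $\sum_j\|y_j\|^2$ and $\sum_jy_j\cdot\vartheta_j$ have mean $(1+o(1))h$ and variance $O(b^2h)$. Both are therefore $(1+o_{\mathbb P}(1))h$.

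For a test node, put $Y_i=\sum_jy_j\cdot\Phi(M_{ij})$. Given $\theta$ and the non-test rows, the $Y_i$ are independent sums of independent terms of size $O(b)$. With probability tending to one, their conditional variances are $(1+o(1))h$. Their conditional means are then $(q+o(1))h$ for malicious nodes and $(q-1+o(1))h$ for benign nodes.

By Kolmogorov's bound and (16), a deviation of $(\frac12+\frac\varepsilon{32})h$ in a prescribed direction has probability at least $n^{-1+\varepsilon/8-o(1)}$. Hence, with probability tending to one, some malicious test node $i$ and benign test node $l$ satisfy

$$Y_i-Y_l\le-\varepsilon h/20.\tag{19}$$

**Step 4: exchanging them increases the likelihood.** For any malicious test node $i$ and benign test node $l$, let $\mathcal L_{il}$ be the log ratio of the marginal likelihood of $\mathcal I_m$ to that of the set with $i$ and $l$ exchanged. We show that

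$$\max_{i,l}|\mathcal L_{il}-(Y_i-Y_l)|=o_{\mathbb P}(\log n).\tag{20}$$

Fix a pair. Let $y'_j$ and $\Omega_j$ be the posterior means of $\vartheta_j$ and $\vartheta_j\vartheta_j^\top$ given all rows except $i$ and $l$. Orthogonality of martingale increments and (18) give $\mathbb E\sum_j\|y'_j-y_j\|^2=o(\log n)$.

The summands are independent and lie in $[0,Cb^2]$. By Chernoff's bound, the sum exceeds twice its mean plus $3Cb^2\log n$ with probability at most $n^{-3}$. So, with probability tending to one, all pairs satisfy

$$\sum_j\|y'_j-y_j\|^2\le o(\log n),\qquad\sum_j\|y'_j\|^2\le C\log n,\tag{21}$$

with deterministic bounds.

Given the other rows, the pairs $(M_{ij},M_{lj})$ are independent over $j$, with densities

$$P_j(x,x')=1+q\,y'_j\cdot\Phi(x)-(1-q)\,y'_j\cdot\Phi(x')-q(1-q)\Phi(x)^\top\Omega_j\Phi(x').$$

Exchanging the labels replaces this by $P_j(x',x)$ and leaves the likelihood of the other rows unchanged. The matrix $\Omega_j$ is symmetric, so

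$$P_j(x,x')-P_j(x',x)=y'_j\cdot\{\Phi(x)-\Phi(x')\}.$$

Both densities are $1+O(b)$. The $j$th term of $\mathcal L_{il}$ is thus $(1+O(b))\,y'_j\cdot\{\Phi(M_{ij})-\Phi(M_{lj})\}$. Its conditional mean is a Kullback–Leibler divergence, equal to

$$\frac{1+O(b)}2\iint\{P_j(x,x')-P_j(x',x)\}^2dx\,dx'=(1+O(b))\|y'_j\|^2.$$

The $j$th term of $Y_i-Y_l$ has conditional mean $y_j\cdot y'_j$. The two terms differ by at most $C(\|y'_j-y_j\|+b\|y'_j\|)$.

For a fixed pair, the event (21) depends only on the conditioning rows. On it, $\mathcal L_{il}-(Y_i-Y_l)$ has conditional mean $o(\log n)$, and the squared ranges of its terms sum to $o(\log n)$. By Hoeffding's inequality, it exceeds any fixed multiple of $\log n$ in absolute value with probability at most $n^{-3}$ for large $n$. A union bound proves (20).

By (16), (19) and (20), with probability tending to one, some other set has strictly larger marginal likelihood than $\mathcal I_m$. Under the uniform prior on sets, maximizing this likelihood maximizes the probability of exact detection. Every detector therefore has Bayes success probability tending to zero. By Step 1, this remains true after conditioning the prior on $\Delta\ge(1-\varepsilon)\Delta^*$. ∎

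### A.7 Proof of Theorem 3.5

(a) Let $\hat P$ be the empirical distribution of the columns of $R$ on the $n!$ rankings, and $P_0$ the uniform distribution. Let $\Pi_S$ average over the permutations of nodes that preserve $S$. This is an orthogonal projection. The detector minimizes $\|\hat P-\Pi_S\hat P\|_2$ over $1\le|S|<n/2$.

Put $P=\Pi_{\mathcal I_m}\hat P=\mathbb E(\hat P\mid\mathcal O)$. Then $\|P-P_0\|_2=\|\hat\mu-\mu_0\|_2/\sqrt{n_m!\,n_b!}$.

If $S\ne\mathcal I_m$, the two partitions differ, so the transpositions that preserve one or the other generate all permutations. Hence only constant vectors are fixed by both projections. In finite dimension this implies $\|P-\Pi_SP\|_2\ge c_n\|P-P_0\|_2$. If such an $S$ is selected, then

$$c_n\|P-P_0\|_2\le\|\hat P-\Pi_S\hat P\|_2+\|\hat P-P\|_2\le2\|\hat P-P\|_2.$$

Given $\mathcal O$, we have $\mathbb E\|\hat P-P\|_2^2\le1/p$. Changing one column changes this norm by at most $\sqrt2/p$. McDiarmid's inequality gives $\mathbb P_{\mathcal O}(\|\hat P-P\|_2\ge p^{-1/2}+x)\le e^{-px^2}$, which proves (a).

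(b) Sufficiency follows from (a) and $\mathbb E\|\hat\mu-\mu\|_2^2\le1/p$.

For necessity, suppose $p\|\mu-\mu_0\|_2^2$ is bounded along a subsequence. For every $\mathcal I_m$, the columns are IID, and their law has squared Hellinger distance at most $C_n\|\mu-\mu_0\|_2^2=O(1/p)$ from $P_0$. The laws of $R$ under two different sets thus have Hellinger affinity at least $(1-O(1/p))^p$, which is bounded away from zero. The two error probabilities sum to at least half the squared affinity, so they cannot both tend to zero. ∎
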